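\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Common Sign Domains for Oriented Projective Shapes:\\ Exact Tower Heights, Frame Selection, and Sample Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
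Extrinsic MANOVA for oriented projective shapes requires a projective frame whose coefficient signs are the same in every observation. We study how many landmarks are needed, in the worst case, before a search over frames must succeed. Given $n$ labeled configurations in general position in $\R^d$, we ask for a frame on which all but $\eps n$ observations show at most $s$ sign patterns, where $1\le s\le2^{d+1}-2$ and mirror images have the same pattern. For fixed $d$ and sufficiently small fixed $\eps>0$, the required number of landmarks is a tower of exactly $\lfloor(d+1)/(1+\lfloor\log_2s\rfloor)\rfloor$ exponentials with $\Theta(n)$ on top. For $\eps=0$ the height is the same, and the top lies between $\Omega(n)$ and $O(n\log n)$. These heights are attained by i.i.d.\ samples from populations with a density. In three dimensions, the smallest sample of $k$-landmark configurations with no common pattern on any frame has size $\log_2\log_2\log_2\log_2k+O(1)$. When $\log\log k\ll n\ll\log k$, the fraction of a three-dimensional sample that the best frame is guaranteed to place in one pattern tends to $1/4$.
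\end{abstract}

\section{Introduction}
Projective shape analysis describes a labeled configuration by its coordinates in a frame formed from some of its own landmarks \cite{MaPa}. In the oriented theory, the frame also carries discrete information: the signs of the coefficients that express its last landmark in terms of the others. Alamoudi, Paige and Patrangenaru \cite[Proposition~2.1]{APP} showed that these signs need not be positive. Any fixed choice of them, together with a determinant sign, gives a domain of oriented projective shapes (OPS) of $k$ landmarks in $\R^3$ that is represented by $(\Ss^3)^{k-5}$. Their extrinsic MANOVA assumes that all observations lie in one such domain. For their $31$ facial reconstructions, the best positive frame covers $28$ observations, whereas a mixed-sign frame covers all of them.

This article determines how far the freedom to choose the frame and its signs can be taken. For positive frames there is no guarantee at all, since a configuration in convex position has none. For mixed signs, Ramsey's theorem gives a frame with common coefficient signs once there are enough landmarks. We ask how many are enough, and how much is saved by two natural relaxations: stratifying the sample into $s$ sign patterns, and discarding a fraction $\eps$ of it.

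Put $r=d+1\ge2$, and let $K_r(n,s,\eps)$ be the least number of landmarks that guarantees such a frame for every sample of $n$ configurations in general position in $\R^d$. Logarithms are to base $2$, and we write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. A frame has at most $2^r-1$ patterns. For fixed $r$, $1\le s\le2^r-2$, and fixed $0<\eps\le2^{-r}/r$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
 K_r(n,s,\eps)=\exp_h\bigl(\Theta(n)\bigr),\qquad
 h=\left\lfloor\frac{r}{1+\lfloor\log s\rfloor}\right\rfloor .
\end{equation}
For $\eps=0$ the height is unchanged, with an extra factor $\log n$ at the top of the upper bound. In the case needed in \cite{APP}, namely $s=1$ and $\eps=0$, Theorem~\ref{thm:one} gives the sharper value $\exp_r(n+O(1))$.

On the line, a sign pattern records which of three points is in the middle. The case $d=1$ therefore belongs to the classical theory of simultaneously monotone subsequences \cite{ErSz,Kruskal} and scrambling orders \cite{Spencer}. In higher dimensions, the closest results concern one point sequence. Forcing $m$ points all of whose $(d+1)$-tuples have the same orientation requires $\exp_{d-1}(\Theta(m))$ points for $d\ge2$ \cite{Suk,EMRS,BMP}. In our problem the subset has only $d+2$ points, and the number of configurations grows. Allowing several patterns is analogous to the Erd\H os--Gy\'arf\'as problem, studied for hypergraphs in \cite{CFLS} and for semialgebraic graphs in \cite{FPS}. We know of no earlier determination of the growth of $K_r$ for $d\ge2$.

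The lower bounds use the geometric form of Erd\H os--Hajnal stepping up developed in \cite{CFPSS,EMRS}, together with the union of oriented matroids \cite{LaWe}. The union handles the frames that stepping up does not control, and it multiplies the number of patterns. The upper bound for one pattern adapts the argument of Erd\H os and Rado \cite{ErRa}. For several patterns we divide the frame into blocks and choose all blocks at once, through a Nash equilibrium. Section~\ref{sec:three} specializes the results to three dimensions and gives two seven-landmark configurations that disagree on every frame.

\section{Frame Signatures and Coverage}
\subsection{Coefficient Signs as Radon Partitions}
A \emph{configuration of rank $r$} is a family $X=(x_i)$ of vectors in $\R^r$, indexed by a finite ordered set of labels, such that any $r$ of them are linearly independent. We call it \emph{Cartesian} if some linear form is positive on every $x_i$. The lifts $x_i=(p_i^\top,1)^\top$ of points in general position in $\R^{r-1}$ form a Cartesian configuration. Conversely, every Cartesian configuration has this form after a linear isomorphism and positive rescalings. Neither operation changes the signatures defined below. Samples will always consist of Cartesian configurations; the others appear only in proofs.

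For a set $I$ of $r$ labels, let $\chi_X(I)$ be the sign of the determinant of $(x_i)_{i\in I}$, with columns in increasing order. A \emph{frame} is a set $F=\{i_0<\cdots<i_r\}$ of $r+1$ labels. Its vectors satisfy a relation $\sum_l\lambda_lx_{i_l}=0$, unique up to scale, with all $\lambda_l\ne0$. The \emph{signature} of $X$ on $F$ is the sign vector of this relation, up to a global sign. By Cramer's rule,
\begin{equation}\label{eq:sig}
 \sig_X(F)=\pm(\sgn\lambda_l)_{l=0}^r=\pm\bigl((-1)^l\chi_X(F\setminus\{i_l\})\bigr)_{l=0}^r .
\end{equation}
A Cartesian configuration cannot have the constant signature, which leaves $2^r-1$ possibilities. The two sign classes form the Radon partition of the frame. For points $(t,t^2,\ldots,t^{r-1})$ on the moment curve, the Vandermonde determinant shows that the signs alternate in the order of $t$.

In \cite{APP}, an ordered frame in rank four has $U=(x_1\ x_2\ x_3\ x_4)$ and coefficient signs $\sigma=\sgn(U^{-1}x_5)$. Its signature is $\pm(\sigma,-1)$. Thus two observations have the same $\sigma$ exactly when they have the same signature, whichever of the five landmarks is used for normalization.

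\begin{remark}[The determinant sign]\label{rem:delta}
A domain in \cite{APP} fixes both $\sigma$ and $\delta=\sgn\det U$. Our lower bounds apply to these domains as they stand. No upper bound can control $\delta$, because a configuration and its mirror image have opposite $\delta$ on every frame. Reflection changes neither $\sigma$ nor the spherical coordinates. A frame with $s$ signatures therefore uses at most $2s$ domains, or $s$ domains if observations may be reflected.
\end{remark}

\subsection{Landmark Thresholds}
Let $K_r(n,s,\eps)$ be the least $k$ with the following property. For every sample of $n$ Cartesian configurations of rank $r$ on $[k]=\{1,\ldots,k\}$, there are a frame $F$ and a set of at most $s$ signatures that contains $\sig_X(F)$ for all but at most $\eps n$ observations $X$. The property persists when $k$ increases, because extra labels can be ignored. The frame and the signatures may depend on the whole sample.

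The \emph{coverage} of a sample is the largest fraction of its observations that share a signature on one frame. Let $\Gamma_r(n,k)$ be the minimum coverage over all samples of size $n$ on $[k]$.

For $r\ge2$ and $1\le s\le2^r-2$, set
\begin{equation}\label{eq:bh}
 b(s)=1+\lfloor\log s\rfloor,\qquad h(r,s)=\lfloor r/b(s)\rfloor,\qquad \eps_r=2^{-r}/r .
\end{equation}
With $b=b(s)$ and $h=h(r,s)$, we have $2^{b-1}\le s<2^b$, $b\le r$, and $bh\le r<b(h+1)$. Positive constants $c$, $C$, and $n_0$ depend only on $r$ and may change between occurrences.

\section{Two Operations on Configurations}
\subsection{Concatenation}
The first operation is a realization of the union of oriented matroids \cite{LaWe}. It lets different configurations control consecutive parts of every frame.

\begin{lemma}[Concatenation]\label{lem:concat}
Let $X_1,\ldots,X_m$ have ranks $r_1,\ldots,r_m$ on $[k]$, and put $R_a=r_1+\cdots+r_a$, with $R_0=0$. There is a configuration $X_1*\cdots*X_m$ of rank $R_m$ with the following property. For every frame $\{i_0<\cdots<i_{R_m}\}$ and every $a$, the restriction of its signature to $\{i_{R_{a-1}},\ldots,i_{R_a}\}$ is the signature of $X_a$ on that set. It is Cartesian if any factor is Cartesian.
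\end{lemma}
\begin{proof}
By induction it suffices to treat two factors $X=(x_i)$ and $Y=(y_i)$, of ranks $r$ and $r'$. Take the vectors $(x_i,T^iy_i)\in\R^{r+r'}$ with $T>0$. In the Laplace expansion of a maximal minor along the last $r'$ rows, the highest power of $T$ occurs only in the term using the last $r'$ columns. Hence, for large $T$ and all $j_1<\cdots<j_{r+r'}$,
\[
 \chi_{X*Y}(\{j_1,\ldots,j_{r+r'}\})=\chi_X(\{j_1,\ldots,j_r\})\,\chi_Y(\{j_{r+1},\ldots,j_{r+r'}\}).
\]
If $i_l$ with $l\le r$ is deleted from a frame, the second factor does not depend on $l$. If $l\ge r$, the first factor does not depend on $l$. The two restrictions follow from \eqref{eq:sig}. A linear form that is positive on either factor extends to one that is positive on $X*Y$.
\end{proof}

A sign vector $\omega\in\{\pm1\}^k$ is a configuration of rank one. Its signature on $\{i,j\}$ is $\pm(1,-\omega_i\omega_j)$. We write $E$ for the all-positive sign vector, which is Cartesian.

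\subsection{Binary Trees}
The second operation is the construction of \cite[Section~2]{EMRS}, with a separate vector at each node of the tree. Call the binary words of length $N$ \emph{leaves}, and order them lexicographically. Call the shorter words \emph{nodes}. The length $|u|$ of a node is its \emph{depth}.

For leaves $w_0<\cdots<w_m$, let $u_l$ be the longest common prefix of $w_{l-1}$ and $w_l$. The nodes $u_1,\ldots,u_m$ are distinct, because an increasing sequence passes from an extension of $u0$ to an extension of $u1$ at most once. Both $u_l$ and $u_{l+1}$ are prefixes of $w_l$, so one is a proper prefix of the other.

\begin{lemma}[Tree signatures]\label{lem:tree}
Let $(v_u)$ be a configuration of rank $r\ge1$ on the nodes. There is a Cartesian configuration of rank $r+1$ on the leaves with the following signatures. For a frame $w_0<\cdots<w_{r+1}$, let $\sum_{l=1}^{r+1}c_lv_{u_l}=0$ be a nontrivial relation. Then the signature is the sign vector of $(\mu_0,\ldots,\mu_{r+1})$, where
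\begin{equation}\label{eq:tree}
 \mu_0=-c_1,\qquad \mu_{r+1}=c_{r+1},\qquad
 \mu_l=\begin{cases}c_l,&|u_l|>|u_{l+1}|,\\ -c_{l+1},&|u_l|<|u_{l+1}|,\end{cases}\quad 1\le l\le r.
\end{equation}
\end{lemma}
\begin{proof}
For $\eta>0$ and a leaf $w$, put $p_w=\sum_u\eta^{|u|}v_u\in\R^r$, where the sum is over the nodes $u$ such that $u1$ is a prefix of $w$. For an increasing sequence of leaves,
\[
 \eta^{-|u_l|}(p_{w_l}-p_{w_{l-1}})\longrightarrow v_{u_l}\qquad(\eta\to0).
\]
Since the $u_l$ are distinct, any $r+1$ of the points $p_w$ are affinely independent for small $\eta$. For a frame, Cramer's rule gives coefficients $c_l(\eta)\to c_l\ne0$ such that
\[
 \sum_{l=1}^{r+1}c_l(\eta)\,\eta^{-|u_l|}(p_{w_l}-p_{w_{l-1}})=0 .
\]
This is an affine relation, and hence a linear relation among the lifts. For $1\le l\le r$, the coefficient of $p_{w_l}$ is $c_l(\eta)\eta^{-|u_l|}-c_{l+1}(\eta)\eta^{-|u_{l+1}|}$, in which the deeper node dominates. The two end coefficients each have one term. There are finitely many frames, so one small $\eta$ gives \eqref{eq:tree} for all of them.
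\end{proof}

\section{Samples Without a Common Domain}
We first construct a family that has two signatures on every frame. Although the number of labels is a tower in $M$, each frame is settled either by a bounded list of configurations or by two of $M$ signs.

\begin{proposition}[Two signatures on every frame]\label{prop:two}
Let $h\ge2$, $M\ge1$, and $A_h=\binom h2-1$. On a set of $\exp_{h-1}(M)$ labels there are Cartesian configurations $X_\omega$, $\omega\in\{\pm1\}^M$, and $Z_1,\ldots,Z_{A_h}$, all of rank $h$, such that each frame $F$ satisfies at least one of the following conditions.
\begin{enumerate}
\item[(i)] Two of the configurations $Z_a$ have different signatures on $F$.
\item[(ii)] There are distinct $i,j\in[M]$ such that $\sig_{X_\omega}(F)\ne\sig_{X_{\omega'}}(F)$ whenever $\omega_i\omega_j\ne\omega_i'\omega_j'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Begin in rank one with $X_\omega=\omega$ and no $Z_a$. Every frame satisfies (ii). Given a family of rank $r$ on the labels $0,\ldots,N-1$ in which every frame satisfies (i) or (ii), we construct a Cartesian family of rank $r+1$ with the same property on the $2^N$ leaves.

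For each member $Y=(y_i)$ of the given family, choose vectors $v_u$ in general position, with $v_u$ close to $y_{|u|}$. Take them so close that any $r$ nodes of distinct depths have the same determinant sign as the corresponding vectors of $Y$. Let $Y^+$ be the configuration given by Lemma~\ref{lem:tree}, and replace each $Y$ by $Y^+$. Say that a frame $w_0<\cdots<w_{r+1}$ has a \emph{fork} at $l$, where $2\le l\le r$, if
\[
 |u_{l-1}|>|u_l|\quad\text{and}\quad |u_l|<|u_{l+1}|.
\]

Suppose that $F$ has no fork. Then the depths $|u_l|$ first increase and then decrease, where either part may be empty. Every $u_l$ is therefore a prefix of the deepest one. So the depths are distinct and form a frame $F'$ of the old label set. Moreover, every $c_l$ occurs in \eqref{eq:tree}. Indeed, $c_1$ and $c_{r+1}$ occur at the ends, and for $2\le l\le r$ the node $u_l$ is deeper than at least one neighbor. Thus $\sig_{Y^+}(F)$ determines $\sig_Y(F')$ by a rule that depends only on $F$. Consequently $F$ inherits (i) or (ii) from $F'$.

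For $r=1$ there are no forks. For $r\ge2$ we add $r$ configurations to the list of the $Z_a$, so that every frame with a fork satisfies (i). Choose distinct real numbers $t_u$ with $t_u<t_{u'}$ whenever $|u|<|u'|$. Lemma~\ref{lem:tree}, applied to $v_u=(t_u,1)$, gives a configuration $H$ of rank three, similar to Horton's planar sets \cite{Horton}. For four leaves with a fork, the relation among their three nodes satisfies
\[
 c_1(t_{u_1}-t_{u_2})+c_3(t_{u_3}-t_{u_2})=0,
\]
and both differences are positive. Hence $c_1c_3<0$, and \eqref{eq:tree} gives the signature $\pm(+,-,-,+)$.

For $2\le l\le r$, let $H_l$ be the concatenation of $l-2$ copies of $E$, then $H$, and then $r-l$ copies of $E$. It is Cartesian of rank $r+1$. If $F$ has a fork at $l$, the signature of $H_l$ restricts to $\pm(+,-,-,+)$ on $w_{l-2},\ldots,w_{l+1}$, by Lemma~\ref{lem:concat}. It therefore differs from the alternating signature of the moment curve with the leaves in increasing order. Add that moment-curve configuration and $H_2,\ldots,H_r$. On reaching rank $h$, we have added $\sum_{r=2}^{h-1}r=A_h$ configurations.
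\end{proof}

\begin{proposition}[Many signatures from few events]\label{prop:events}
Let $r\ge2$ and $h,b,M\ge1$, with $bh\le r$. Put
\[
 (J,\pi)=\begin{cases}\bigl(2^b,\ (\binom h2+1)^{-b}\bigr),&h\ge2,\\[2pt] \bigl(2^r-1,\ 2^{1-r}/r\bigr),&h=1.\end{cases}
\]
On a finite probability space, there are a random Cartesian configuration of rank $r$ with $\exp_{h-1}(M)$ labels and a collection $\mathcal E$ of at most $CM^{2r}$ events, each of probability at least $\pi$, with the following property. For every frame $F$, there are $J$ events in $\mathcal E$ on which the signature of $F$ takes pairwise disjoint sets of values.
\end{proposition}
\begin{proof}
Let $h\ge2$ and $\rho=1/(A_h+2)=1/(\binom h2+1)$. Using Proposition~\ref{prop:two}, select each $Z_a$ with probability $\rho$. With the remaining probability $2\rho$, select $X_\omega$ with $\omega$ uniform. Call an event \emph{elementary} if it specifies that a given $Z_a$ is selected, or that some $X_\omega$ is selected with a given value of $\omega_i\omega_j$ for a given pair $i\ne j$. There are at most $A_h+M^2$ elementary events, each of probability $\rho$. By (i) and (ii), each frame of rank $h$ has two elementary events with disjoint sets of signatures.

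Concatenate $b$ independent selections, followed by $r-bh$ copies of $E$. Let $\mathcal E$ consist of all intersections of one elementary event from each selection. For a frame $\{i_0<\cdots<i_r\}$, the $a$th selection controls the signature on $\{i_{(a-1)h},\ldots,i_{ah}\}$. Choosing one of the two events belonging to this subframe, for each $a$, gives the required $2^b$ events.

For $h=1$, take $r$ independent uniform sign vectors on $[M]$, replace a uniformly chosen one by $E$, and concatenate. The result is Cartesian. On any frame, the product of two consecutive signs is $-1$ at the position of $E$, and the other $r-1$ products are independent and uniform. Each nonconstant signature has a sign change somewhere, so its probability is at least $2^{1-r}/r$. Let $\mathcal E$ consist of the events specifying a nonconstant signature on one frame. There are at most $2^rM^{r+1}$ of them.
\end{proof}

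For $n$ independent copies of this random configuration, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:hoeff}
 P\bigl(\text{some event in $\mathcal E$ has relative frequency at most $\pi-\gamma$}\bigr)\le CM^{2r}e^{-2\gamma^2n},\qquad\gamma>0.
\end{equation}
The right side is polynomial in $M$, however many frames there are.

\begin{theorem}[Lower bound under independent sampling]\label{thm:lower}
Let $r\ge2$, $1\le s\le2^r-2$, and $h=h(r,s)$. If $n\ge n_0$ and $r+1\le k\le\exp_h(cn)$, there is a distribution with a density on $(\R^{r-1})^k$ for which an i.i.d.\ sample of size $n$ has the following property with probability at least $1-e^{-cn}$. For every frame and every set of at most $s$ signatures, more than $\eps_rn$ observations have a signature outside that set.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:events} with $b=b(s)$ and $M=\lceil2^{cn}\rceil$, and retain $k$ labels. In both cases $s<J$. Also $\pi\ge2\eps_r$; for $h\ge2$ this follows from $\binom h2+1\le2^h$ and $bh\le r$. Take $\gamma=\eps_r$ in \eqref{eq:hoeff}. For small $c$ and large $n$, the right side is at most $e^{-cn}$. Outside the exceptional event, each member of $\mathcal E$ occurs more than $\eps_rn$ times. Any $s$ signatures miss one of the $J$ disjoint sets belonging to a given frame, which proves the property.

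Finally, write the finitely many possible configurations as points in $\R^{r-1}$. Add independent noise, uniform on a sufficiently small ball, to each landmark. No determinant changes sign, and the resulting distribution has a density.
\end{proof}

\section{Frame Selection and Matching Bounds}
\subsection{Several Signatures}
We use three published results.
\begin{enumerate}
\item[(a)] Every finite game has an equilibrium in mixed strategies \cite{Nash}. That is, the players can randomize independently so that no player's expected loss is reduced by switching to a fixed strategy.
\item[(b)] Suppose that a family of subsets of a finite probability space has VC dimension at most $D$, and let $0<\eta\le1$. Any subfamily whose pairwise symmetric differences have probability at least $\eta$ has at most $e(D+1)(2e/\eta)^D$ members \cite{Haussler}.
\item[(c)] For each $t\ge1$ there is $C_t$ with the following property. If $q\ge2$ and the $t$-subsets of a set of size at least $\exp_{t-1}(q^{C_t})$ are colored with $q$ colors, then some $(t+1)$-set has all its $t$-subsets of one color \cite{ErRa}.
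\end{enumerate}
We seek a frame divided into $b$ blocks such that the relative signs within each block are constant across the sample. The difficulty is that the signs in one block depend on the choice of all the others. For blocks of size two, this is the situation of Shelah's cube lemma, whose usual proof treats the blocks in turn and spends an additional exponential on each; see \cite{CFLS}. We avoid that cost by using (a) and (b). The packing bound (b) was applied to multicolor Ramsey problems for graphs in \cite{FPSvc}.

\begin{theorem}[Frame selection]\label{thm:upper}
Let $r\ge2$, $1\le s\le2^r-2$, $n\ge1$, and $0\le\eps\le1$. With $h=h(r,s)$ and $\bar\eps=\max(\eps,1/n)$,
\[
 K_r(n,s,\eps)\le\exp_h\bigl(Cn\log(2/\bar\eps)\bigr).
\]
\end{theorem}
\begin{proof}
Let $\chi_1,\ldots,\chi_n$ be the determinant signs of a sample on $[k]$. Put $b=b(s)$ and $\eta=\bar\eps/(2r)$. Since $b\le r+1\le b(h+1)$, we can write $r+1=m_1+\cdots+m_b$ with $1\le m_a\le h+1$. Take disjoint intervals $V_1<\cdots<V_b$ of $[k]$, each of size $\lfloor k/b\rfloor$.

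Consider a game in which player $a$ chooses an $m_a$-subset $B_a$ of $V_a$. The choices form a frame $F=B_1\cup\cdots\cup B_b$. Call observation $j$ \emph{irregular on $B_a$} if the signs $\chi_j(F\setminus\{i\})$, $i\in B_a$, are not all equal. The loss $L_a$ of player $a$ is the fraction of observations that are irregular on $B_a$. By \eqref{eq:sig}, an observation that is irregular on no block has its signature determined by $b$ signs, up to a global sign. These observations therefore show at most $2^{b-1}\le s$ signatures.

Let the blocks be drawn from an equilibrium. We claim that, for $k$ as large as the stated bound,
\begin{equation}\label{eq:loss}
 \mathbb E L_a\le(m_a-1)\eta,\qquad a=1,\ldots,b.
\end{equation}
This is clear if $m_a=1$. Otherwise put $t=m_a-1\le h$, and let $G$ be the random union of the other blocks. For a $t$-subset $I$ of $V_a$, define the event
\[
 S_j(I)=\{\chi_j(G\cup I)=+1\}.
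\]
The columns indexed by $I$ occupy fixed positions in $G\cup I$. Laplace expansion along them expresses the determinant as an inner product $\langle f_j(I),g_j(G)\rangle$ in $\R^D$, where $D=\binom rt$. For fixed $j$, the events $S_j(I)$ are thus inverse images of homogeneous open half-spaces, and their VC dimension is at most $D$.

For each $j$, take a maximal subfamily of these events with pairwise distances at least $\eta/2$, where distance is the probability of the symmetric difference. Assign each $I$ to a nearest member. By (b), this divides the $t$-subsets of $V_a$ into at most $e(D+1)(4e/\eta)^D$ classes, and
\begin{equation}\label{eq:close}
 P\bigl(\chi_j(G\cup I)\ne\chi_j(G\cup I')\bigr)\le\eta
\end{equation}
whenever $I$ and $I'$ are in the same class. Color $I$ by the list of its $n$ classes. We may use a number $q\ge2$ of colors with $\log q\le Cn\log(2/\bar\eps)$. Since
\[
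 \exp_{t-1}(q^{C_t})=\exp_t(C_t\log q)\le\exp_h(C_t\log q),
\]
statement (c) applies to $V_a$ if the constant in the theorem is large enough. It gives an $m_a$-set $B\subseteq V_a$ all of whose $t$-subsets have one color.

Suppose that player $a$ switches to $B$. Compare one $t$-subset of $B$ with each of the other $t$. By \eqref{eq:close}, every observation is irregular on $B$ with probability at most $t\eta$. The expected loss after switching is thus at most $t\eta$, and the equilibrium property gives \eqref{eq:loss}.

Summing over $a$ gives $\mathbb E\sum_aL_a\le r\eta=\bar\eps/2$. For some frame, therefore, at most $\bar\eps n/2$ observations are irregular on any block. This number is at most $\eps n$ if $\bar\eps=\eps$, and it is zero if $\bar\eps=1/n$.
\end{proof}

\begin{theorem}[Exact tower height]\label{thm:main}
Let $r\ge2$, $1\le s\le2^r-2$, $0\le\eps\le2^{-r}/r$, and $n\ge n_0$. Then
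\[
 \exp_h(cn)<K_r(n,s,\eps)\le\exp_h\left(Cn\log\frac{2}{\max(\eps,1/n)}\right),
 \qquad h=\left\lfloor\frac r{1+\lfloor\log s\rfloor}\right\rfloor .
\]
In particular, \eqref{eq:intro} holds for each fixed positive $\eps$ in this range.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $k=\lfloor\exp_h(cn)\rfloor$ for the lower bound, and Theorem~\ref{thm:upper} for the upper bound.
\end{proof}

\begin{corollary}[Limiting coverage]\label{cor:cover}
Fix $r\ge2$. If $k\to\infty$, $n/\log\log k\to\infty$, and $n/\log k\to0$, then
\[
 \Gamma_r(n,k)\longrightarrow2^{-\lfloor r/2\rfloor}.
\]
\end{corollary}
\begin{proof}
Put $m=\lfloor r/2\rfloor$. For $s=2^m$ we have $h(r,s)=1$. For each fixed $\eps>0$, Theorem~\ref{thm:upper} eventually gives a frame with all but $\eps n$ observations in $2^m$ signatures. Hence $\liminf\Gamma_r(n,k)\ge(1-\eps)2^{-m}$.

Conversely, apply Proposition~\ref{prop:events} with $h=2$, $b=m$, and $M=\lceil\log k\rceil$, and retain $k$ labels. Then $J=2^m$ and $\pi=2^{-m}$. For fixed $\gamma>0$, the right side of \eqref{eq:hoeff} tends to zero. A single signature misses at least $J-1$ of the $J$ disjoint events belonging to a frame. Eventually, therefore,
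\[
 \Gamma_r(n,k)\le1-(2^m-1)(2^{-m}-\gamma)\le2^{-m}+2^m\gamma .
\]
Let $\eps$ and $\gamma$ tend to zero.
\end{proof}

\subsection{One Signature for the Whole Sample}
Without stratification or discarding, the top of the tower can be determined up to an additive constant.

\begin{theorem}[Common-signature threshold]\label{thm:one}
For $r\ge2$ and $n\ge\max\{6,\binom r2\}$,
\[
 \exp_r\left(n-\binom r2\right)<K_r(n,1,0)\le\exp_r(n+1).
\]
\end{theorem}
\begin{proof}
For the lower bound, put $\ell=n-\binom r2$ and $M=2^\ell$, and identify $[M]$ with $\{\pm1\}^\ell$. Let $\omega^0$ be identically $1$, and let $\omega^1,\ldots,\omega^\ell$ be the coordinate functions. For $i\ne j$, the products $\omega^a_i\omega^a_j$, $0\le a\le\ell$, take both signs. Apply Proposition~\ref{prop:two} with $h=r$. The configurations $X_{\omega^0},\ldots,X_{\omega^\ell},Z_1,\ldots,Z_{A_r}$ form a sample of size $n$ on $\exp_r(\ell)$ labels, with at least two signatures on every frame.

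For the upper bound, define
\begin{equation}\label{eq:mt}
 m_2=2^{2^{n-1}+n+1},\qquad m_t=2^{(m_{t-1})^t}\quad(t\ge3).
\end{equation}
We show by induction that any $n$ configurations of rank $t$ on $m_t$ labels, Cartesian or not, have a common signature on some frame.

For $t=2$, choose for each configuration a linear form that vanishes on none of its vectors. There is a set of more than $2^{2^{n-1}}$ labels on which each of the $n$ forms has constant sign. After positive rescaling, each configuration places these labels at distinct points of a line. Order them by the first configuration. Every sequence of $N^2+1$ distinct reals has a monotone subsequence of length $N+1$ \cite{ErSz}. Applying this $n-1$ times leaves three labels with the same middle label in every configuration. They have a common signature.

Now let $t\ge3$, $m=m_{t-1}$, and $q=2^{n-1}$. Give each $t$-subset $I$ the color $\kappa(I)=(\chi_j(I)\chi_1(I))_{j=2}^n$. By \eqref{eq:sig}, a frame has a common signature exactly when all its $t$-subsets have the same color. Let $U_0$ be the label set. For $i=1,\ldots,m$, choose $v_i\in U_{i-1}$. Let $U_i$ be a largest subset of $U_{i-1}\setminus\{v_i\}$ on which $u\mapsto\kappa(I\cup\{v_i,u\})$ is constant for each $(t-2)$-subset $I$ of $\{v_1,\ldots,v_{i-1}\}$. As long as $|U_{i-1}|\ge2$,
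\[
 |U_i|\ge\tfrac12\,|U_{i-1}|\,q^{-\binom{i-1}{t-2}} .
\]
Since $n\le m$, we have $2^mq^{\binom m{t-1}}\le2^{nm^{t-1}}\le m_t$. The process can therefore be completed, and there is a label $w\in U_m$.

In each configuration, take the quotient of $\R^t$ by the span of $x_w$. This gives configurations of rank $t-1$ on $\{v_1,\ldots,v_m\}$. By induction they have a common signature on some $t$-set $S$. The relation on $S$ in the quotient is the restriction of the relation on $S\cup\{w\}$. By \eqref{eq:sig}, the colors $\kappa((S\setminus\{v\})\cup\{w\})$, $v\in S$, are therefore all equal. If $v$ is the element of $S$ that was chosen last, the construction also gives $\kappa(S)=\kappa((S\setminus\{v\})\cup\{w\})$. Thus $S\cup\{w\}$ has a common signature.

It remains to bound $m_r$. We claim that $2(t+2)m_t^{t+1}\le\exp_t(n+1)$. For $t=2$ this reads $3n+6\le2^{n-1}$, which holds for $n\ge6$. If it holds for $t$, then
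\[
 \log\bigl(2(t+3)m_{t+1}^{t+2}\bigr)=\log(2t+6)+(t+2)m_t^{t+1}\le2(t+2)m_t^{t+1}\le\exp_t(n+1),
\]
which is the claim for $t+1$.
\end{proof}

\section{Three-Dimensional Landmark Configurations}\label{sec:three}
\subsection{Thresholds and Coverage}
For landmarks in $\R^3$ we have $r=4$ and fifteen possible signatures. Theorem~\ref{thm:one} shows that the smallest sample of $k$-landmark configurations with no common signature on any frame has size
\[
 \log\log\log\log k+O(1).
\]
Allowing two signatures reduces the number of exponentials from four to two. Allowing four reduces it to one, and it remains one up to $s=14$. Table~\ref{tab:three} lists the bounds when no observation is discarded. The next result removes the factor $\log n$ from two of its rows.

\begin{table}[t]
\centering
\caption{Bounds on $K_4(n,s,0)$ for large $n$. For fixed $0<\eps\le1/64$, the factor $\log n$ in the third row can be replaced by a constant depending on $\eps$.}
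\label{tab:three}
\begin{tabular}{lccc}
\toprule
Signatures allowed & Exponentials & Lower bound & Upper bound\\
\midrule
$s=1$ & 4 & $\exp_4(n-6)$ & $\exp_4(n+1)$\\
$2\le s\le3$ & 2 & $\exp_2(cn)$ & $\exp_2(Cn)$\\
$4\le s\le7$ & 1 & $2^{cn}$ & $2^{Cn\log n}$\\
$8\le s\le14$ & 1 & $2^{cn}$ & $2^n+4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Two and eight signatures]
For $n\ge6$, we have $K_4(n,2,0)\le\exp_2(Cn)$ and $K_4(n,8,0)\le2^n+4$.
\end{proposition}
\begin{proof}
Suppose that two landmarks of a frame lie on the same side of the plane through the other three. Applying the linear form of that plane to the relation shows that their coefficients have opposite signs. Fix three labels. Among $2^n+1$ further labels, two lie on the same side of their plane in every observation. The resulting frame has at most eight signatures.

For the first bound, fix a set $A$ of $m=m_2$ labels, with $m_2$ as in \eqref{eq:mt}. In each observation, the planes through triples of $A$ divide $\R^3$ into at most $m^9$ regions. Among $m^{9n}+1$ further labels, two labels $w,w'$ lie in the same region in every observation. Take the quotients by the span of $x_w$ and $x_{w'}$. The rank-two step in the proof of Theorem~\ref{thm:one} gives a triple $S\subseteq A$ with a common signature in these quotients. On $S\cup\{w,w'\}$, the relative signs within $S$ are thus fixed, and $w,w'$ have opposite signs. At most two signatures remain. The number of labels used is $m+m^{9n}+1\le\exp_2(Cn)$.
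\end{proof}

By Corollary~\ref{cor:cover}, the guaranteed coverage tends to $1/4$ when $\log\log k\ll n\ll\log k$. In this range, any rule that selects one frame and one domain can be forced to discard asymptotically at least three quarters of the sample.

\subsection{Seven Landmarks}
The facial data of \cite{APP} have $n=31$ and $k=7$. By Theorem~\ref{thm:one}, a guarantee for all samples of size $31$ would require more than $\exp_4(25)$ landmarks. With seven landmarks, two observations can already exclude every frame.

\begin{proposition}[A seven-landmark example]
Place landmarks $1,\ldots,7$ on the curve $(t,t^2,t^3)$, with parameters $(1,2,3,4,5,6,7)$ in one configuration and $(4,5,6,7,1,2,3)$ in another. Their coefficient signs differ for all $105$ choices of four basis landmarks and a normalizing landmark.
\end{proposition}
\begin{proof}
Every five-element set meets both $\{1,2,3,4\}$ and $\{5,6,7\}$. Its order along the curve in the second configuration is therefore a nontrivial cyclic shift of its order in the first. In either configuration, the smaller class of the Radon partition consists of the second and fourth points. No nontrivial cyclic shift of five positions preserves a two-element set, so the signatures differ.
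\end{proof}

\section{Discussion}
Permitting mixed signs makes a frame with common coefficient signs unavoidable, but in three dimensions only when the number of landmarks is quadruply exponential in the sample size. Discarding a small fixed fraction of the data leaves the tower height unchanged. Stratification lowers the height by the amount given in \eqref{eq:intro}, and no nontrivial number of strata makes the threshold subexponential. The common-domain hypothesis of OPS MANOVA must therefore rest on properties of the population, such as concentration near a nondegenerate configuration. A search over frames cannot supply it in general.

The results are worst-case statements. The constructions use nearly degenerate configurations, and they do not question the common signature observed in the facial data or the limit theorems of \cite{APP}. The upper bounds assume general position and control the coefficient signs only, as explained in Remark~\ref{rem:delta}.

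Two quantitative questions remain open. For $\eps=0$, we have not decided whether the factor $\log n$ in Theorem~\ref{thm:main} is ever necessary; in three dimensions this concerns only $4\le s\le7$. We have also not determined the limiting coverage for sample sizes between the threshold of Theorem~\ref{thm:one} and the range of Corollary~\ref{cor:cover}, or above that range.

\end{document}
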